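# A Short Proof of the Dong–Lewbel Identification Theorem for a Binary Random Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=h+V+U$, where $h$ is a constant, $V$ and $U$ are independent, and $V$ has a mean zero, asymmetric, two point distribution. Dong and Lewbel (2009) prove that the distribution of $Y$ identifies $h$ and the distributions of $V$ and $U$ when the odd moments of $U$ up to order nine are zero. This note gives a much shorter proof, which needs zero odd moments only up to order five. The variance of $V$ is shown to solve a single equation that is monotone by inspection. For identifying $h$ and the distribution of $V$, independence can be weakened to constancy of the first five conditional moments of $U$ given $V$. Two examples show that such moment conditions do not suffice to identify the distribution of $U$, and that the zero fifth moment cannot be dropped.

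JEL Codes: C14, C21

Keywords: Binary factor, Two component mixture, Nonparametric identification, Method of moments, Deconvolution

## 1 Introduction

This note gives a short, self-contained proof of Theorem 1 of Dong and Lewbel (2009), which recovers the distribution of an unobserved binary factor from that of its sum with an unobserved error.

The model is $Y=h+V+U$, and only $Y$ is observed. The factor $V$ has mean zero. It equals $b_0$ with probability $p\neq 1/2$, and otherwise equals $b_1>b_0$. The error $U$ is independent of $V$, and its first, third and fifth moments are zero. Write $e_d$ for the $d$th central moment of $Y$. I show that the variance $v$ of $V$ satisfies

$$\frac{e_3^2}{v^2}-8v=\frac{e_5}{e_3}-10e_2. \tag{1}$$

The right side is known and the left side is strictly decreasing in $v>0$, so $v$ is identified. The support points of $V$ are then the roots of a known quadratic, and the distribution of $U$ follows by dividing characteristic functions.

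Dong and Lewbel also require the seventh and ninth moments of $U$ to be zero. They derive four polynomial equations in $b_0$ and the odds $p/(1-p)$, treat two exceptional cases, eliminate among a quartic and two sextics, and verify that the resulting quadratic is not degenerate. The proof here starts from the same expansions of $e_2$, $e_3$ and $e_5$ and needs none of those later steps.

One point about the statement of the theorem requires care. Dong and Lewbel assume independence of $U$ and $V$ in their abstract and introduction, and use it in their proof, but their displayed assumption restricts only nine conditional moments of $U$ given $V$. I prove identification of $h$ and the distribution of $V$ under a weakening of the displayed assumption, and identification of the distribution of $U$ when independence holds as well. An example shows that this last conclusion is false under the displayed assumption alone.

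Several earlier results are related. Dong and Lewbel trace the use of zero odd moments to identify a binary effect to Heckman and Robb (1985). Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) identify the model when $U$ is independent of $V$ and exactly symmetric. Their results need no moments, but do not cover errors for which only finitely many odd moments vanish. Maiboroda (2009) constructs method of moments estimators for that symmetric model. I have had access only to the abstract of his paper, but I believe that it too works with third and fifth moments, so I claim no priority for the fact that five moments suffice. For normal $U$, Agostini, Améndola and Ranestad (2021, Section 4.2) eliminate the scale of $V$ between the third and fifth cumulants. They obtain an equation in $p(1-p)$, which they combine with one from the fourth cumulant.

The ingredients of the proof are also known. Using the sum and product of the centered component means as unknowns goes back to Pearson's (1894) work on normal mixtures (see Améndola, Faugère and Sturmfels 2016). The lower bound on the characteristic function of $V$ used in the last step appears in Butucea and Vandekerkhove (2014). The contribution here is the observation that, in Pearson's unknowns, Dong and Lewbel's problem reduces to equation (1), where uniqueness needs no further calculation.

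Section 2 states the identification result. Sections 3 and 4 show that two of its assumptions cannot be removed. Proofs are in the Appendix, and the proof of Theorem 1 uses no other result in this note.

## 2 Identification

A feature of the model is *identified* under given assumptions if it is the same in any two specifications $(h,V,U)$ that satisfy the assumptions and give $Y$ the same distribution. Let $b_0<b_1$ be the support points of $V$, let $p=\Pr(V=b_0)$, and write

$$u_d=E(U^d),\qquad v_d=E(V^d),\qquad e_d=E\left[(Y-E(Y))^d\right].$$

**ASSUMPTION A1:** $V$ takes exactly two values, has mean zero, and is not symmetrically distributed. $E|U|^5$ is finite, $E(U^d\mid V)=u_d$ for $d=1,\dots,5$, and $u_1=u_3=u_5=0$.

**THEOREM 1:** Suppose that $Y=h+V+U$ and that Assumption A1 holds.

(i) The constant $h$ and the distribution of $V$ are identified. They are determined by $E(Y)$, $e_2$, $e_3$ and $e_5$.

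(ii) If $U$ and $V$ are also assumed to be independent, then the distribution of $U$ is identified.

Dong and Lewbel's displayed assumption is Assumption A1 extended to order nine: it requires that $E(U^d\mid V)=u_d$ exist for $d\le 9$, and that $u_7=u_9=0$ as well. Theorem 1 therefore contains their theorem, with independence understood as in the Introduction.

The proof is constructive. If $v$ is the positive solution of equation (1) and $a=e_3/v$, then

$$h=E(Y),\qquad b_0,\,b_1=\frac{a\mp\sqrt{a^2+4v}}{2},\qquad p=\frac{b_1}{b_1-b_0}. \tag{2}$$

The saving comes from the choice of unknown. Dong and Lewbel, like Agostini, Améndola and Ranestad, remove the scale of $V$ by forming the ratio $(e_5-10e_2e_3)^3/e_3^5$. Setting this ratio equal to its observed value gives a sextic in $p/(1-p)$, or a cubic in $p(1-p)$, whose roots must then be sorted out. Dong and Lewbel bring in the seventh and ninth moments for that purpose. Equation (1) keeps the scale and removes $p$. It too is equivalent to a cubic, but its other two roots are negative or nonreal, so they cannot be variances.

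## 3 The Distribution of U

Without independence, restrictions on the conditional moments of $U$ still identify the corresponding unconditional moments.

**COROLLARY 1:** Suppose that $Y=h+V+U$ and that Assumption A1 holds. Suppose also, for some integer $m\geq5$, that $E|U|^m$ is finite and $E(U^d\mid V)=u_d$ for $d\le m$. Then $u_1,\dots,u_m$ are identified.

Dong and Lewbel's displayed assumption thus identifies $h$, the distribution of $V$, and nine moments of $U$. The next result shows that it does not identify the whole distribution of $U$, even if that distribution is known to be symmetric. Independence therefore cannot simply be omitted from part (ii) of Theorem 1, or from the original theorem.

**THEOREM 2:** There are pairs $(V,U)$ and $(V,\widetilde U)$ satisfying Assumption A1 extended to order nine such that $V+U$ and $V+\widetilde U$ have the same distribution, while $U$ and $\widetilde U$ have different symmetric distributions.

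## 4 U With Only Two Zero Odd Moments

Theorem 1 dispenses with the conditions $u_7=0$ and $u_9=0$. The condition $u_5=0$ cannot be dropped as well, even when the entire distribution of $Y$ is used.

**THEOREM 3:** There are two pairs $(V,U)$ and $(V',U')$, each consisting of independent bounded variables and each satisfying all of Assumption A1 except possibly $u_5=0$, such that $V+U=V'+U'$ while $V$ and $V'$ have different distributions.

## 5 Conclusions

When an asymmetric binary factor is observed with an independent error whose first, third and fifth moments are zero, identification of the model comes down to one monotone equation for the variance of the factor. This proves Dong and Lewbel's theorem without any moments of order six through nine. The argument rests on the quadratic equation that a two valued variable satisfies, and it does not address factors with more support points.

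## 6 Appendix A: Proofs

**PROOF of Theorem 1:** (i) Since $V$ and $U$ have mean zero, $h=E(Y)$ and $e_d=E[(V+U)^d]$.

Put $a=b_0+b_1$ and $v=-b_0b_1$. The identity $(V-b_0)(V-b_1)=0$ says that $V^2=aV+v$, so $v_{d+2}=a\,v_{d+1}+v\,v_d$. Starting from $v_0=1$ and $v_1=0$, this gives

$$v_2=v,\qquad v_3=av,\qquad v_4=a^2v+v^2,\qquad v_5=av(a^2+2v). \tag{3}$$

Here $v>0$, because it is the variance of $V$. Also $a\neq0$, because a mean zero variable supported on $\{-b_1,b_1\}$ is symmetric.

By Assumption A1, $E(V^jU^k)=v_ju_k$ for $k\le5$. Since $v_1=u_1=u_3=u_5=0$, the binomial theorem gives

$$e_2=v+u_2,\qquad e_3=v_3=av\neq0,\qquad e_5=v_5+10v_3u_2=e_3\,(a^2+2v+10u_2).$$

Therefore

$$\frac{e_5}{e_3}-10e_2=a^2-8v=\frac{e_3^2}{v^2}-8v.$$

The function $x\mapsto e_3^2/x^2-8x$ is strictly decreasing on $x>0$, so $e_2$, $e_3$ and $e_5$ determine $v$, and hence $a=e_3/v$. These determine $b_0<b_1$ as the roots of $z^2-az-v$. Finally, $E(V)=0$ gives $p=b_1/(b_1-b_0)$.

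(ii) For every real $\tau$,

$$\left|E(e^{i\tau V})\right|=\left|pe^{i\tau b_0}+(1-p)e^{i\tau b_1}\right|\ \ge\ |2p-1|=\frac{|a|}{b_1-b_0}>0.$$

By independence, $E(e^{i\tau U})=E(e^{i\tau(Y-h)})/E(e^{i\tau V})$. The right side is identified by part (i), and a characteristic function determines its distribution. ∎

**PROOF of Corollary 1:** For $d\le m$, the binomial theorem gives

$$u_d=e_d-\sum_{k=0}^{d-1}\binom dk v_{d-k}\,u_k.$$

Every $v_j$ is identified by Theorem 1(i), so the claim follows by induction from $u_0=1$. ∎

**PROOF of Theorem 2:** Let $V$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Let $U$ be independent of $V$, with the standard normal density $\phi$. This pair satisfies Assumption A1 extended to order nine.

Let $g$ be the eleventh derivative of a nonzero, even, infinitely differentiable function supported in $[-1,1]$. Then $g$ is odd and not identically zero. Integration by parts shows that $\int P(u)g(u)\,du=0$ for every polynomial $P$ of degree at most ten, and hence the same holds for every translate of $g$. Rescale $g$ so that $2|g|\le\phi(5/2)$, and define

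$$f_0(u)=\phi(u)+g(u-3/2),\qquad f_1(u)=\phi(u)-2g(u+3/2).$$

Both perturbations are supported in $[-5/2,5/2]$, so $f_0$ and $f_1$ are nonnegative. They have the same moments of orders $0,\dots,10$ as $\phi$, and in particular they are densities. Let $\widetilde U$ have conditional density $f_0$ given $V=-1$ and $f_1$ given $V=2$. Then $(V,\widetilde U)$ also satisfies Assumption A1 extended to order nine.

The density of $V+\widetilde U$ is

$$\tfrac23f_0(y+1)+\tfrac13f_1(y-2)=\tfrac23\phi(y+1)+\tfrac13\phi(y-2),$$

because the two terms in $g(y-1/2)$ cancel. This is the density of $V+U$. However, the marginal density of $\widetilde U$ is

$$\phi(u)+\tfrac23\left[g(u-3/2)-g(u+3/2)\right].$$

This is even because $g$ is odd. It differs from $\phi$ because the two translates of $g$ are continuous, nonzero, and have disjoint supports. ∎

**PROOF of Theorem 3:** Let $V$, $V'$ and $W$ be independent mean zero variables with supports $\{-1,2\}$, $\{1-\sqrt2,\,1+\sqrt2\}$ and $\{-2,1\}$, respectively. By the formula $v_3=av$ in equation (3), their third moments are $2$, $2$ and $-2$. In particular, $V$ and $V'$ are asymmetric.

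Put $U=V'+W$ and $U'=V+W$. Then $U$ is independent of $V$, $U'$ is independent of $V'$, and $V+U=V'+U'$. Third moments of independent mean zero variables add, so $U$ and $U'$ both have zero first and third moments. The distributions of $V$ and $V'$ differ because their supports do. ∎
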